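# MARL with Entropy and Divergence Utilities via Debiased Shadow Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative multi-agent reinforcement learning (MARL) in which each agent holds a private nonlinear utility of its local occupancy measure. The Decentralized Shadow Reward Actor-Critic of Zhang, Bedi, Wang and Koppel brings the squared gradient norm down to $\mathcal O(\epsilon+W)$ with $\tilde{\mathcal O}(\epsilon^{-5/2})$ samples, where $W$ is a critic approximation error. Its analysis requires a bounded, Lipschitz utility gradient, as do the later single-agent bounds of order $\epsilon^{-3/2}$. This excludes entropy and Kullback–Leibler divergence, two of the main reasons to use general utilities.

We give a decentralized algorithm that covers both smooth utilities and these singular ones. With high probability it finds an $\epsilon$-stationary policy, with no error floor, from $\tilde{\mathcal O}(\epsilon^{-3/2}+K\epsilon^{-1})$ samples and $\tilde{\mathcal O}(\epsilon^{-1})$ communication rounds (Theorem 4.6). Here $K$ is the size of the local alphabet on which the entropy or divergence is taken. The bound depends on neither the global state space nor the number of policy parameters. For $K\ge\epsilon^{-1/2}$ we show that every algorithm needs $\tilde\Omega(K\epsilon^{-1})$ samples (Theorem 5.1), so the rate is minimax optimal in that regime.

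## 1 Introduction

Reinforcement learning (RL) usually maximizes a cumulative return, which is a linear function of the state-action occupancy measure. Many goals are nonlinear in this measure [2]. Exploration maximizes its entropy [7], and imitation minimizes its divergence from a prior. Zhang, Bedi, Wang and Koppel [1] formulated such *general utilities* for a team of agents on a network. Their algorithm, DSAC, estimates each local occupancy measure and uses the utility gradient at the estimate as a *shadow reward*.

Call a policy $\epsilon$-stationary if its squared gradient norm is at most $\epsilon$. The main theorem of [1] reaches this goal, up to a floor $W$, with $\tilde{\mathcal O}(\epsilon^{-5/2})$ samples. With several communication rounds per update, $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice. For one agent, variance reduction gives $\tilde{\mathcal O}(\epsilon^{-3/2})$ [3, 4]. Table 1 summarizes these results.

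All of these general-utility bounds assume that the shadow reward is bounded and Lipschitz in the occupancy measure. For entropy it equals $-1-\log\lambda$, which is neither. The usual repair replaces $\log\lambda$ by $\log(\lambda+\sigma)$ [7]. On $K$ symbols, this can move the policy gradient by order $K\sigma$. Keeping the change below $\sqrt\epsilon$ makes the Lipschitz constant of order $K/\sqrt\epsilon$, and that constant enters the existing bounds polynomially. This leaves open what these utilities really cost.

| Result | Agents | Utilities | Samples, up to logarithms |
|---|---|---|---|
| DSAC [1], one round per update | network | smooth | $\epsilon^{-5/2}$, with floor $W$ |
| DSAC [1], several rounds | network | smooth | $\epsilon^{-2}$, with floor $W$ |
| Ying et al. [5] | network | smooth | $\epsilon^{-2}$, with a localization error |
| Jiang et al. [6] | network | linear | $\epsilon^{-3/2}$ |
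| Zhang et al. [3], Barakat et al. [4] | one | smooth | $\epsilon^{-3/2}$ |
| **Theorem 4.6** | network | smooth, entropy, divergences | $\epsilon^{-3/2}+K\epsilon^{-1}$ |
| **Theorem 5.1** (lower bound) | one | entropy, $K\ge\epsilon^{-1/2}$ | $K\epsilon^{-1}$ |

*Table 1: Rates for the squared gradient norm. Smooth utilities have $K=0$. Appendix A discusses other settings.*

Our approach cancels the first-order error of the shadow reward, so that only a $\chi^2$-type error remains. Each iteration has four stages:

1. A critic tracks the local occupancy measure and its derivative in the policy parameters.
2. An independent batch corrects the resulting gradient estimate.
3. The agents add up scalar coefficients over the network.
4. The actor takes a normalized step.

**Contributions.**

- We prove the rate $\tilde{\mathcal O}(\epsilon^{-3/2}+K\epsilon^{-1})$ for a class containing the utilities of [1], entropy and divergences. It needs no critic features and no lower bound on visitation probabilities. For $K\le\epsilon^{-1/2}$, singular utilities attain the rate previously known for smooth ones.
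- We prove a matching lower bound for $K\ge\epsilon^{-1/2}$. It holds for plain state entropy, unconstrained parameters, and learners that see whole trajectories and choose arbitrary actions. For large $K$, entropy is therefore strictly harder than smooth utilities.
- The main rate uses Lipschitz score functions, which [1] mentions as a sufficient condition but does not require. Without them we still obtain $\tilde{\mathcal O}(\epsilon^{-2}+K\epsilon^{-3/2})$ with no floor (Corollary 4.8).

## 2 Problem Formulation

Consider a finite Markov decision process (MDP) with unknown transitions, initial distribution $\xi$ and discount $\gamma\in(0,1)$. There are $N$ agents on a connected undirected graph of diameter $D_{\mathcal G}$. Norms without a subscript are Euclidean.

**Space Decomposition.** States and actions lie in $\prod_i\mathcal S_i$ and $\prod_i\mathcal A_i$. Every agent observes the global state. We write $\mathcal Y_i=\mathcal S_i\times\mathcal A_i$.

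**Policy Factorization.** The joint policy is $\pi_\theta(a|s)=\prod_i\pi^{(i)}_{\theta^{(i)}}(a_{(i)}|s)$. The block $\theta^{(i)}$ is unconstrained and is held only by agent $i$.

**Local Occupancy Measure.** A *rollout* draws $t$ with $\mathbb P(t=h)=(1-\gamma)\gamma^h$ and runs the policy from $s^0\sim\xi$, giving $\tau=(s^0,a^0,\dots,s^t,a^t)$. Its local endpoint and its score are
$$y_i(\tau)=(s^t_{(i)},a^t_{(i)}),\qquad Z_\theta(\tau)=\sum_{h\le t}\nabla_\theta\log\pi_\theta(a^h|s^h).$$
The local occupancy measure $\lambda_i^\theta$ is the law of $y_i$. It is the measure of [1] multiplied by $1-\gamma$.

**Local Utility.** The team maximizes
$$J(\theta)=\frac1N\sum_{i=1}^NF_i(\lambda_i^\theta),\qquad F_i(\lambda)=U_i(\lambda)+\sum_{x\in\mathcal X_i}f_{i,x}(\lambda(x)).\tag{1}$$
Here $\mathcal X_i$ is a family of at most $K$ disjoint subsets of $\mathcal Y_i$, called *cells*, and $\lambda(x)$ is the mass of the cell $x$. The function $U_i$ is smooth, while $f_{i,x}'$ may diverge at zero. Only agent $i$ knows $F_i$, and no concavity is assumed.

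The case $K=0$ is the class analyzed in [1]. Local state entropy has one cell per local state and $f_{i,x}(u)=-u\log u$.

## 3 Elements of MARL with Singular Utilities

### 3.1 Shadow Rewards and Their Bias

The shadow reward is $r_i^\theta=\nabla F_i(\lambda_i^\theta)$. The chain rule and the likelihood-ratio identity give
$$\nabla J(\theta)=\frac1N\sum_i\mathbb E_\theta\big[Z_\theta\,r_i^\theta(y_i)\big].\tag{2}$$
Our policies are positive, so a cell of mass zero has mass zero for every $\theta$ and does not contribute to (2).

Fix a horizon $H$ and a shift $\sigma>0$. Let $\tilde{\mathbb P}_\theta$ and $\tilde{\mathbb E}_\theta$ refer to rollouts conditioned on $t<H$, and let $p_i^\theta$ be the law of $y_i$ under $\tilde{\mathbb P}_\theta$. Define
$$\tilde r_i^\theta=\nabla U_i(p_i^\theta)+\sum_xf'_{i,x}\big(p_i^\theta(x)+\sigma\big)\mathbf 1_x,\qquad V_i(\theta)=\tilde{\mathbb E}_\theta\big[Z_\theta\,\tilde r_i^\theta(y_i)\big],\qquad V=\frac1N\sum_iV_i.$$

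A cell with mass $p$ and derivative $D=\nabla_\theta p$ contributes $f'(p+\sigma)D$ to $V_i$. Replacing $p$ by an estimate $\hat p$ causes an error linear in $p-\hat p$. Given also an estimate $\hat D$, we use
$$f'(\hat p+\sigma)D+f''(\hat p+\sigma)\hat D\,(p-\hat p).\tag{3}$$
The error of (3) is quadratic in the estimation errors. Moreover, (3) is affine in the unknowns $(p,D)$, so fresh rollouts estimate it without bias. This is the one-step correction of semiparametric statistics [16, 17]. The difficulty is to maintain it cheaply while the policy and both estimates change.

### 3.2 Recursive Critic Estimation

The algorithm runs in epochs. An epoch starts at an anchor $\theta_0$ and takes $q$ steps of length $\eta$. Step $k\in\{0,\dots,q-1\}$ draws two independent batches $\mathcal B_k,\mathcal B_k'$ from $\tilde{\mathbb P}_{\theta_0}$. Each has size $n=qb$ if $k=0$ and size $b$ otherwise.

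Put $w_k=d\tilde{\mathbb P}_{\theta_k}/d\tilde{\mathbb P}_{\theta_0}$ and $Z_k=Z_{\theta_k}$. For a sequence $g=(g_k)$ of functions of a rollout, with $g_{-1}=0$, the recursive estimator of [14, 15] is
$$\mathsf T_k[g]=\sum_{l=0}^k\frac1{|\mathcal B_l|}\sum_{\tau\in\mathcal B_l}\big(g_l(\tau)-g_{l-1}(\tau)\big).$$
Let $\mathsf T_k'$ be the same estimator on the batches $\mathcal B_l'$.

We drop the agent index and write $y=y_i(\tau)$, with basis vector $\mathbf e_y$. The critic is
$$\hat p_k=\mathsf T_k[w\,\mathbf e_y],\qquad \hat D_k(x)=\mathsf T_k[wZ\,\mathbf 1_x(y)],\qquad u_k(x)=\max\{\hat p_k(x)+\sigma,\ \sigma/4\}.\tag{4}$$
Let $\Pi$ be Euclidean projection onto the simplex. The estimated shadow reward and its correction are
$$\hat r_k=\nabla U(\Pi\hat p_k)+\sum_xf_x'(u_k(x))\mathbf 1_x,\qquad \hat h_k(x)=f_x''(u_k(x))\,\hat D_k(x).\tag{5}$$
Set $\hat h_k(y)=\hat h_k(x)$ for $y\in x$, and $\hat h_k(y)=0$ outside the cells. The estimate of $V_i(\theta_k)$ is
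$$v_{i,k}=\mathsf T_k'[\psi]-\sum_x\hat p_k(x)\hat h_k(x),\qquad \psi_k=w_k\big(\hat r_k(y)Z_k+\hat h_k(y)\big).\tag{6}$$

### 3.3 Debiased Shadow Reward Actor-Critic

> **Algorithm 1.** Start from $\theta_0=\theta_{\rm init}$ and repeat the following epoch.
>
> For $k=0,\dots,q-1$:
> 1. Draw $\mathcal B_k$ and $\mathcal B_k'$ under $\pi_{\theta_0}$.
> 2. Form $v_k=\frac1N\sum_iv_{i,k}$ from (4)–(6).
> 3. If $\|v_k\|\le\frac34\sqrt\epsilon$, return $\theta_k$.
> 4. Otherwise set $\theta_{k+1}=\theta_k+\eta\,v_k/\|v_k\|$.
>
> Take $\theta_q$ as the next anchor.

An iteration needs three sums over the network.

1. The logarithm of an importance weight is a sum of terms, each known to one agent. The first sum gives everyone the weights of the new rollouts.
2. The vectors $\hat D_l$ and $\hat h_l$ are linear in the sampled scores. Hence $v_{i,k}$ is a linear combination of the vectors $Z_l(\tau)$ and $Z_{l-1}(\tau)$, for $\tau\in\mathcal B_l\cup\mathcal B_l'$ and $l\le k$. Its scalar coefficients depend only on the weights, the endpoints $y_i$ and $F_i$, so agent $i$ can compute them. The second sum averages these coefficients. Each agent then forms its own block of $v_k$ from its own block of the scores.
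3. The third sum gives $\|v_k\|^2$.

On a breadth-first spanning tree, these sums and the broadcast of the rollout lengths take $\mathcal O(D_{\mathcal G})$ rounds. No utility function or parameter vector is transmitted. A message holds $\mathcal O(n)$ scalars, which can exceed the message length of DSAC.

## 4 Consistency and Sample Complexity

We use two assumptions, with constants $C_F,C_\pi\ge1$.

**Assumption 4.1.** For every agent $i$:

(i) On the simplex, $\|\nabla U_i(\lambda)\|_\infty\le C_F$ and $\|\nabla U_i(\lambda)-\nabla U_i(\lambda')\|_\infty\le C_F\|\lambda-\lambda'\|$.

(ii) Each $f=f_{i,x}$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$. It satisfies $|f'(1)|\le C_F$, $|uf''(u)|\le C_F$ and $|u^2f'''(u)|\le C_F$.

**Assumption 4.2.** The local policies are positive. Each score $\nabla\log\pi^{(i)}_{\theta^{(i)}}(a_{(i)}|s)$ has norm at most $C_\pi$ and is $C_\pi^2$-Lipschitz in $\theta^{(i)}$.

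Part (i) is the gradient condition of [1], up to the value of the constant. Part (ii) holds with $C_F=1$ for entropy and for the Jensen–Shannon divergence from any prior. For the Kullback–Leibler divergence from a positive prior $\bar\lambda$, it holds with $C_F=1+\log(1/\min_x\bar\lambda(x))$. Assumption 4.2 holds for softmax policies whose logits have bounded first and second derivatives.

Integrating (ii) gives $|f(u)-f(0)|\le C_Fu(2+\log(1/u))$ on $(0,1]$. Therefore
$$\Delta:=\sup J-J(\theta_{\rm init})\le\bar\Delta:=C_F\big(6+2\log(K+1)\big).$$

Given $\epsilon,\delta\in(0,1)$ and a positive integer $\iota$, set
$$\begin{gathered}H=\Big\lceil\frac{2\iota}{1-\gamma}\Big\rceil,\qquad G=\sqrt NC_\pi H,\qquad q=\Big\lceil\frac{120\,C_FG\iota}{\sqrt\epsilon}\Big\rceil,\qquad \eta=\frac1{2Gq},\\ \sigma=\frac1{q(q+K)},\qquad b=900\,\iota\,(q+K),\qquad T=1+\Big\lfloor\frac{4\bar\Delta Gq}{\sqrt\epsilon}\Big\rfloor.\end{gathered}\tag{7}$$
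Take the least $\iota$ such that
$$e^\iota\ge\max\{40/\sigma,\ 2N(q+K+1)T/\delta\}.\tag{8}$$
Put $\Gamma=C_F\sqrt NC_\pi/(1-\gamma)$. The right side of (8) is bounded by a polynomial in $\iota$ and $\Gamma(K+2)/(\epsilon\delta)$. Thus $\iota=\mathcal O(\log(\Gamma(K+2)/(\epsilon\delta)))$, and $\tilde{\mathcal O}$ hides powers of this logarithm.

The first lemma controls the truncation, the shift and the effect of one step.

**Lemma 4.3.** For every $\theta$, $\|\nabla J(\theta)-V(\theta)\|\le9C_FG\iota/q$. If $\|\theta'-\theta\|\le\eta$, then $\|V(\theta')-V(\theta)\|\le4C_FG\iota/q$.

Next fix an agent and an epoch, and condition on the history before that epoch. Write
$$p_k=p_i^{\theta_k},\qquad D_k(x)=\tilde{\mathbb E}_{\theta_k}[Z_k\mathbf 1_x(y)],\qquad \mu(x)=p_0(x)+\sigma.$$
Let $\nu_k(x)$ be the fraction of $\mathcal B_k$ that ends in $x$. The critic is accurate relative to the mass of each cell.

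**Lemma 4.4.** With probability at least $1-2(q+K)e^{-\iota}$, the following hold at every step $k$ of the epoch:

(i) $\|\hat p_k-p_k\|\le\sqrt\sigma/4$.

(ii) For every cell, $|\hat p_k(x)-p_k(x)|$ and $\|\hat D_k(x)-D_k(x)\|/G$ are at most $\sqrt{\mu(x)\sigma}/4$.

(iii) If $k\ge1$, then $\sum_x\nu_k(x)^2/\mu(x)\le4$.

On a rare cell, one observation can change the shadow reward by much more than $1/q$. Part (iii) shows that the change is still of order $1/q$ in mean square. This is enough to apply the recursive estimator a second time.

**Lemma 4.5.** With probability at least $1-2(q+K+1)e^{-\iota}$, every step of the epoch satisfies $\|v_{i,k}-V_i(\theta_k)\|\le16C_FG\iota/q$.

The lemmas are proved in Appendices C–E. Together they give the main result, which is proved with its corollaries in Appendix F.

**Theorem 4.6.** Let Assumptions 4.1 and 4.2 hold, and choose the parameters by (7)–(8). With probability at least $1-\delta$, Algorithm 1 returns $\hat\theta$ with
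$$\|\nabla J(\hat\theta)\|^2\le\epsilon\qquad\text{and}\qquad J(\hat\theta)\ge J(\theta_{\rm init}).$$
On the same event it uses at most
$$4n\Big(1+\frac{4\Delta G}{\sqrt\epsilon}\Big)=\tilde{\mathcal O}\Big(\frac{\Gamma^3}{\epsilon^{3/2}}+\frac{\Gamma^2K}{\epsilon}\Big)\tag{9}$$
rollouts, each of length $\tilde{\mathcal O}(1/(1-\gamma))$, and $\tilde{\mathcal O}(D_{\mathcal G}\Gamma^2/\epsilon)$ communication rounds.

The guarantee concerns the original objective (1), with no smoothing or truncation. Under gradient domination it yields a global rate.

**Corollary 4.7 (Global optimality).** Suppose also that $\sup J-J(\theta)\le\kappa\|\nabla J(\theta)\|$ whenever $J(\theta)\ge J(\theta_{\rm init})$. For fixed $\kappa$ and $\Gamma$, warm restarts of Algorithm 1 reach optimality gap $\alpha\in(0,1)$ with $\tilde{\mathcal O}(\alpha^{-2}+K\alpha^{-1})$ rollouts, with probability at least $1-\delta$.

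We can also replace the Lipschitz score condition by the smoothness assumption of [1].

**Corollary 4.8 (Bounded scores only).** Drop the Lipschitz condition from Assumption 4.2, and suppose that $J$ is $L_\theta$-smooth. For fixed $L_\theta$ and $\Gamma$, a variant with one step per epoch returns an $\epsilon$-stationary point from $\tilde{\mathcal O}(\epsilon^{-2}+K\epsilon^{-3/2})$ rollouts, with probability at least $1-\delta$.

## 5 A Matching Lower Bound

The second term of (9) cannot be improved in the regime where it dominates.

**Theorem 5.1.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $K$ be an integer with $\epsilon^{-1/2}\le K\le\exp(\epsilon^{-1/30})$. There exist

- a finite family of single-agent MDPs with $\gamma=1/2$, at most $K$ states and $K^{\mathcal O(1)}$ actions, and
- a policy class satisfying Assumption 4.2 with $C_\pi=1$,

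such that the following holds when $J$ is the entropy of the state occupancy measure. Suppose a learner knows the family and the policy class, chooses its actions by any adaptive randomized rule, and observes at most
$$\frac{cK}{\epsilon\log^{30}K}$$
trajectories started from $\xi$. Then, on some member of the family, it outputs an $\epsilon$-stationary point with probability at most $1/10$.

The proof is in Appendix G. The MDP holds a chain of about $\epsilon^{-1/2}$ secrets, and every $\epsilon$-stationary parameter reveals a key to the last one. A secret can be probed only with a key to its predecessor. It is encoded in the entropies of distributions that look identical until about $K$ symbols have been drawn, and drawing one symbol takes about $\epsilon^{-1/2}$ trajectories.

The objective is periodic in the parameters, so it has minima and saddles as well as maxima. A signed majority rule hides all of them.

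## 6 Conclusions

Entropy and divergence utilities can be optimized over a network with $\tilde{\mathcal O}(\epsilon^{-3/2}+K\epsilon^{-1})$ samples and no error floor. This is optimal in $K$ and $\epsilon$, up to logarithms, when $K\ge\epsilon^{-1/2}$. We have not proved that the first term is necessary for smaller $K$. We have also not optimized the dependence on $N$ and $1-\gamma$, or the message length.

# Appendix

## A Further Context

**Entropy Objectives.** The sample bounds of [7, 8] concern global optimality over unrestricted policies and grow with the full state-action space, which is exponential in $N$. Wolf et al. [9] obtain global guarantees for constrained exploration using smoothed entropy and an invertible map from parameters to occupancy measures. We consider stationarity in an arbitrary smooth policy class.

**Occupancy Estimation.** The methods of [4, 10, 11] fit occupancy measures within a function class. Huang and Jiang [10] learn the gradient of the log occupancy, which for entropy is essentially our $-\hat h$. We use that quantity to cancel the error of the shadow reward.

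**Variance Reduction and Debiasing.** The recursive estimator comes from [14, 15]. Its use for occupancy measures, and the use of short steps to bound importance weights, come from [3, 4]. First-order corrections are classical [16, 17] and were applied to policy gradients of cumulative returns in [18]. Our addition is to track the corrected estimator recursively, with cellwise relative error bounds.

Reusing trajectories gives $\tilde{\mathcal O}(\epsilon^{-1})$ for cumulative returns [12]. That bound grows with the parameter dimension and assumes uniformly bounded importance-weight variance, which Assumption 4.2 does not imply.

**Lower Bounds.** Paczolay et al. [13] prove a bound of order $\epsilon^{-3/2}$ in an oracle model that hides states and actions. Theorem 5.1 concerns ordinary MDP interaction. Its chain structure is inspired by [19], and hiding entropy by matching moments is due to [20, 21].

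## B Supporting Results

Lemmas 4.3–4.5 are homogeneous in the utilities, so we take $C_F=1$ in Appendices B–E. From (7)–(8),
$$K\sigma\le\frac1q,\qquad\frac1{q+K}\le\sqrt\sigma\le\frac1q,\qquad\frac\iota n=\frac\sigma{900},\qquad\gamma^H\le e^{-2\iota}\le\sigma^2.$$

Assumption 4.1 gives $|f'(u)-f'(u')|\le|\log(u/u')|$. Consequently, a shadow reward whose arguments $u$ lie in $[\sigma/4,5]$ is bounded by $2+\log(5/\sigma)\le\iota$.

**Importance Weights.** On rollouts with $t<H$, the score $Z_\theta$ has norm at most $G$ and is $G^2$-Lipschitz. Within an epoch $\|\theta_k-\theta_0\|\le1/(2G)$, so $|\log w_k|\le1/2$. It follows that
$$\tfrac12\le w_k\le2,\qquad|w_k-w_{k-1}|\le\frac1q,\qquad\|w_kZ_k-w_{k-1}Z_{k-1}\|\le\frac{2G}q\qquad(k\ge1).\tag{10}$$

**Concentration.** We use the Bernstein form of [22, Theorem 3.4]. Let $(M_j)$ be a martingale in a Euclidean space with $M_0=0$. Suppose its increments have norm at most $a$, and their conditional second moments sum to at most $v^2$. Then $\mathbb P(\max_j\|M_j\|\ge r)\le2\exp(-r^2/(2v^2+2ar/3))$. In particular, with probability at least $1-2e^{-\iota}$,
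$$\max_j\|M_j\|\le v\sqrt{2\iota}+2a\iota/3.\tag{11}$$

**Lemma B.1.** Suppose each $g_k$ is determined before $\mathcal B_k$ is drawn. Put $d_0=g_0$ and $d_k=q(g_k-g_{k-1})$, and fix $A,S\ge0$. With probability at least $1-2e^{-\iota}$,
$$\big\|\mathsf T_k[g]-\tilde{\mathbb E}_{\theta_0}g_k\big\|\le\frac{S\sqrt\sigma}{15}+\frac{A\sigma}{675}$$
for every $k$ such that $\sup_\tau\|d_l(\tau)\|\le A$ and $\tilde{\mathbb E}_{\theta_0}\|d_l\|^2\le S^2$ for all $l\le k$. The same holds for $\mathsf T'$ and the batches $\mathcal B'_k$. The expectations integrate only over the rollout.

*Proof.* Replace $d_l$ by zero from the first index at which a hypothesis fails or the algorithm has stopped. This index is known before its batch is drawn. For the relevant $k$, the error equals
$$\frac1n\sum_{l\le k}\sum_{\tau\in\mathcal B_l}\big(d_l(\tau)-\tilde{\mathbb E}_{\theta_0}d_l\big).$$
This is a martingale with at most $2n$ increments. Apply (11) with $a=2A/n$ and $v^2=2S^2/n$. ∎

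## C Proof of Lemma 4.3

It suffices to treat one agent, so we drop the index. By memorylessness and $\mathbb E(t+1)^2\le2/(1-\gamma)^2\le H^2$,
$$\mathbb E\big[\|Z\|^2\mathbf 1\{t\ge H\}\big]\le4G^2\gamma^H\le4G^2\sigma^2.\tag{12}$$
Let $r^\sigma=\nabla U(\lambda)+\sum_xf_x'(\lambda(x)+\sigma)\mathbf 1_x$. We pass from (2) to $V_i$ in three steps.

*The shift.* On a cell of positive mass,
$$|r-r^\sigma|\le\log\Big(1+\frac\sigma{\lambda(x)}\Big)\le\min\Big\{\frac\sigma{\lambda(x)},\sqrt{\frac\sigma{\lambda(x)}}\Big\}.$$
Use the first bound on $\{t<H\}$. On $\{t\ge H\}$, use the second with Cauchy–Schwarz and (12). This gives
$$\|\mathbb E[Z(r-r^\sigma)]\|\le GK\sigma+2G\sigma\sqrt{K\sigma}\le3G/q.$$

*The argument of the reward.* The total variation distance between $\lambda$ and $p$ is at most $\gamma^H\le\sigma^2$. Hence $\|r^\sigma-\tilde r\|_\infty\le2\sigma^2+\sigma\le3/q$. Since $\mathbb E\|Z\|\le G$, this step costs at most $3G/q$.

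*The truncation.* We have
$$\mathbb E[Z\tilde r]-\tilde{\mathbb E}[Z\tilde r]=\mathbb E[Z\tilde r\,\mathbf 1\{t\ge H\}]-\gamma^H\tilde{\mathbb E}[Z\tilde r].$$
By $|\tilde r|\le\iota$ and (12), its norm is at most $3G\iota\gamma^H\le3G\iota/q$. The three steps add up to at most $9G\iota/q$.

For the second claim, let $w=d\tilde{\mathbb P}_{\theta'}/d\tilde{\mathbb P}_\theta$. As in (10), both $|w-1|$ and $|\log w|$ are at most $1/q$, and $\|wZ_{\theta'}-Z_\theta\|\le2G/q$. Thus $\|p^{\theta'}-p^\theta\|\le1/q$, and each $\log(p(x)+\sigma)$ changes by at most $1/q$. So $\|\tilde r^{\theta'}-\tilde r^\theta\|_\infty\le2/q$. Finally,
$$V_i(\theta')-V_i(\theta)=\tilde{\mathbb E}_\theta\big[(wZ_{\theta'}-Z_\theta)\tilde r^{\theta'}+Z_\theta(\tilde r^{\theta'}-\tilde r^\theta)\big]$$
has norm at most $2G\iota/q+2G/q\le4G\iota/q$. ∎

## D Proof of Lemma 4.4

For (i), apply Lemma B.1 to $g_k=w_k\mathbf e_y$. By (10), we may take $A=S=1$.

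For (ii), apply it to $g_k=w_k\,(1,Z_k/G)\,\mathbf 1_x(y)$. By (10), $\|d_k\|\le3\cdot\mathbf 1_x(y)$, so we may take $A=3$ and $S=3\sqrt{p_0(x)}$. The error is at most
$$\sqrt{p_0(x)\sigma}/5+\sigma/225\le\sqrt{\mu(x)\sigma}/4.$$

For (iii), consider the vector $X=(\mathbf 1_x(y)/\sqrt{\mu(x)})_x$. Since the cells are disjoint,
$$\|\tilde{\mathbb E}_{\theta_0}X\|\le1,\qquad\tilde{\mathbb E}_{\theta_0}\|X\|^2\le K,\qquad\|X\|\le q+K.$$
By (11), its average over $\mathcal B_k$ is within $\sqrt{2K\iota/b}+4(q+K)\iota/(3b)<1$ of its mean. The squared norm of this average is the sum in (iii).

We have used $1+K+(q-1)$ events, each failing with probability at most $2e^{-\iota}$. ∎

## E Proof of Lemma 4.5

Suppose the conclusions of Lemma 4.4 hold through step $k$. We suppress the cell $x$.

By (10), $p_k+\sigma\in[\mu/2,2\mu]$ and $\|D_k\|\le2G\mu$. Since $\sqrt{\mu\sigma}\le\mu$, part (ii) gives
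$$u_k=\hat p_k+\sigma\in[\mu/4,\,9\mu/4],\qquad\|\hat D_k\|\le9G\mu/4,\qquad|\hat r_k|\le\iota,\qquad\|\hat h_k\|\le9G.\tag{13}$$

**1. Bias.** Let $\bar v_k=\tilde{\mathbb E}_{\theta_0}\psi_k-\sum_x\hat p_k(x)\hat h_k(x)$. By part (i), the smooth part of the utility contributes at most $G\|\Pi\hat p_k-p_k\|\le G/(4q)$ to $\|\bar v_k-V_i(\theta_k)\|$.

With $e=p_k-\hat p_k$, a cell contributes
$$-\big[f'(u_k+e)-f'(u_k)-f''(u_k)e\big]D_k+f''(u_k)\,e\,(\hat D_k-D_k).$$
On $[\mu/4,\infty)$ we have $|f''|\le4/\mu$ and $|f'''|\le16/\mu^2$. By Taylor's theorem and part (ii), this contribution has norm at most
$$\frac8{\mu^2}\cdot\frac{\mu\sigma}{16}\cdot2G\mu+\frac4\mu\cdot\frac{G\mu\sigma}{16}=\frac54G\sigma.$$
Summing over at most $K$ cells gives $\|\bar v_k-V_i(\theta_k)\|\le3G/(2q)$.

**2. Increments.** For $k\ge1$, put $\rho_k(y)=\nu_k(x)/\mu(x)$ when $y\in x$, and $\rho_k(y)=0$ outside the cells. Part (iii) gives
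$$\tilde{\mathbb E}_{\theta_0}\rho_k^2\le4,\qquad\rho_k\le2/\sqrt\sigma\le2(q+K).$$

By (10), the vector $\hat p$ moves by at most $1/q$ at step $k$. On each cell,
$$|u_k-u_{k-1}|\le\nu_k/q,\qquad\|\hat D_k-\hat D_{k-1}\|\le2G\nu_k/q.$$
Combining these bounds with (13), we get
$$q|\hat r_k-\hat r_{k-1}|\le1+4\rho_k,\qquad q\|\hat h_k-\hat h_{k-1}\|\le\frac{16\nu_k}{\mu^2}\cdot\frac{9G\mu}4+\frac4\mu\cdot2G\nu_k=44G\rho_k.$$
Now expand
$$\begin{aligned}\psi_k-\psi_{k-1}={}&\hat r_k(w_kZ_k-w_{k-1}Z_{k-1})+(\hat r_k-\hat r_{k-1})w_{k-1}Z_{k-1}\\&+(w_k-w_{k-1})\hat h_k+w_{k-1}(\hat h_k-\hat h_{k-1}).\end{aligned}$$
Bounding the four terms in order gives
$$q\|\psi_k-\psi_{k-1}\|\le G\big(2\iota+2(1+4\rho_k)+9+88\rho_k\big)\le G(13\iota+96\rho_k).$$
Also $\|\psi_0\|\le10G\iota$.

**3. Sampling error.** Reveal $\mathcal B_k$ before $\mathcal B_k'$. Then $\psi_k$ is determined before $\mathcal B_k'$ is drawn. On the event of Lemma 4.4, the hypotheses of Lemma B.1 hold at every step with $S=205G\iota$ and $A=205G\iota(q+K)$. Outside one further event of probability at most $2e^{-\iota}$,
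$$\|v_{i,k}-\bar v_k\|\le\Big(\frac{205}{15}+\frac{205}{675}\Big)\frac{G\iota}q\le\frac{14G\iota}q.$$
Adding the bias proves the lemma. ∎

## F Proof of Theorem 4.6

By (8) and a union bound, with probability at least $1-\delta$ the conclusion of Lemma 4.5 holds for all agents in the first $T$ epochs. On this event, Lemma 4.3 gives
$$\|\nabla J(\theta)-v_k\|\le(9+4+16)\frac{C_FG\iota}q\le\frac{\sqrt\epsilon}4\qquad\text{whenever }\|\theta-\theta_k\|\le\eta.$$

If the algorithm stops at $\theta_k$, then $\|\nabla J(\theta_k)\|\le\sqrt\epsilon$. Otherwise, integrating along the step gives
$$J(\theta_{k+1})-J(\theta_k)\ge\eta\big(\|v_k\|-\sqrt\epsilon/4\big)\ge\frac{\sqrt\epsilon}{4Gq}.$$
So at most $4\Delta Gq/\sqrt\epsilon<T$ steps are taken. They occupy at most $1+4\Delta G/\sqrt\epsilon$ epochs, and each epoch uses at most $4n$ rollouts.

Now $n=900\iota q(q+K)=\tilde{\mathcal O}(\Gamma^2/\epsilon+\Gamma K/\sqrt\epsilon)$ and $\Delta G=\tilde{\mathcal O}(\Gamma)$. This gives (9). There are at most $T=\tilde{\mathcal O}(\Gamma^2/\epsilon)$ iterations, each with $\mathcal O(D_{\mathcal G})$ rounds. ∎

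### F.1 Proof of Corollary 4.7

In run $j\ge1$, use accuracy $4^{-j}$ and failure probability $\delta/(2j^2)$, and start from the previous output. All runs succeed with probability at least $1-\delta$. The objective then never decreases, so run $j$ ends with gap at most $\kappa2^{-j}$.

By the left side of (9), run $j$ costs $\tilde{\mathcal O}(4^j+K2^j)$ rollouts. Sum these costs up to the first $j$ with $\kappa2^{-j}\le\alpha$. ∎

### F.2 Proof of Corollary 4.8

Reset the anchor after every step, and use step length $\eta'=\sqrt\epsilon/(2L_\theta)$. In (8), use $T=1+\lfloor8L_\theta\bar\Delta/\epsilon\rfloor$.

The first claim of Lemma 4.3 and the case $k=0$ of Lemmas 4.4 and 4.5 use only bounded scores. Hence, with probability at least $1-\delta$, we have $\|v_0-\nabla J(\theta_0)\|\le\sqrt\epsilon/4$ in each of the first $T$ epochs. Each step then gains at least $\eta'\sqrt\epsilon/2-L_\theta\eta'^2/2=\epsilon/(8L_\theta)$. The algorithm therefore stops at an $\epsilon$-stationary point after at most $2nT$ rollouts. ∎

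## G Proof of Theorem 5.1

Notation introduced in this appendix is local to it, and $\mathcal H$ denotes Shannon entropy. Let $R$ be the least odd integer with $R\ge100\log K$. Set
$$L=\Big\lfloor\frac{10^{-8}}{R^{14}\sqrt\epsilon}\Big\rfloor,\qquad M=\Big\lfloor\frac K{8R^2}\Big\rfloor,\qquad\chi=\sum_{h\ge1\text{ odd}}\frac4{(hR)^3-hR}\in\Big[\frac4{R^3},\frac5{R^3}\Big],$$
$$\beta=\frac\chi{100},\qquad\Lambda=7R^2,\qquad\zeta=\frac\chi{10^5\Lambda}.$$
For small enough $\epsilon_0$, the integer $R$ is large, $L,M\ge1$, and $L^2M\ge cK/(\epsilon\log^{30}K)$. We construct a random MDP on which any learner using $L^2M$ trajectories succeeds with probability at most $1/10$.

### G.1 Hidden Distributions

Draw independent uniform secrets $d^\star_{\ell j}\in\mathbb Z_4$, for blocks $\ell\in[L]$ and coordinates $j\in[R]$. Given the secrets, draw independent phases $\omega_{\ell jdm}$ for $d\in\mathbb Z_4$ and $m\in[M]$. The phase is uniform on the grid $\frac{2\pi}R\mathbb Z_R$ if $d\ne d^\star_{\ell j}$, and uniform on the grid $\frac\pi R+\frac{2\pi}R\mathbb Z_R$ if $d=d^\star_{\ell j}$. Define distributions on $[M]\times\mathbb Z_R$ by
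$$\nu_{\ell jd}(m,z)=\frac{1-\cos(2\pi z/R+\omega_{\ell jdm})}{MR}.$$

**Lemma G.1.**

(i) There is a number $h_0$, depending only on $M$ and $R$, such that $\mathcal H(\nu_{\ell jd})=h_0+\chi\mathbf 1\{d=d^\star_{\ell j}\}$.

(ii) After averaging over the phase, the joint law of $R-1$ independent draws from $\nu_{\ell jd}(\cdot\,|\,m)$ does not depend on the secrets.

*Proof.* Let $\Upsilon(t)=(1-\cos t)\log(1-\cos t)$. Multiplying the Fourier series $\log(1-\cos t)=-\log2-2\sum_{k\ge1}\cos(kt)/k$ by $1-\cos t$ gives
$$\Upsilon(t)=a_0+a_1\cos t+\sum_{k\ge2}\frac{2\cos kt}{k^3-k}$$
for constants $a_0,a_1$. Both sides are continuous, so this holds for all $t$.

The entropy equals $\log(MR)$ minus the average of $\Upsilon$ over the relevant grid. Averaging keeps only the frequencies $k=hR$, and the shift by $\pi/R$ multiplies them by $(-1)^h$. This proves (i).

Given the phase, the probability of any $R-1$ outcomes is a trigonometric polynomial in the phase, of degree less than $R$. Its average over either grid is its constant coefficient. This proves (ii). ∎

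### G.2 The MDP and the Policy Class

A *key* for block $\ell$ is a vector $\mathsf k\in\mathbb Z_4^R$. Its sign is

- $+1$ if $\mathsf k_j=d^\star_{\ell j}$ for more than half of the indices $j$,
- $-1$ if $\mathsf k_j=d^\star_{\ell j}+2$ for more than half of them,
- $0$ otherwise.

A key *opens* if its sign is nonzero. By convention, keys for block $0$ always open, and keys for block $L+1$ never do.

**States and Actions.** The initial state $\ell$ is uniform on $[L]$. All other states are absorbing. They are $\oplus$, $\ominus$, and the hidden states $(j,d,m,z)$. There are $L+2+4R^2M\le K$ states in total.

An action is $(j,d,\mathsf k^1,\mathsf k^2,\mathsf k^3,\mathsf k^4)$, so there are $4R\cdot4^{4R}=K^{\mathcal O(1)}$ actions. In state $\ell$, the keys $\mathsf k^1,\mathsf k^2$ are for block $\ell-1$, the key $\mathsf k^3$ is for block $\ell$, and $\mathsf k^4$ is for block $\ell+1$.

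**Transitions.** Let $o_1,\dots,o_4$ indicate which of the keys open, and put
$$Q=(o_3+o_4)\mathbf 1\{d=d^\star_{\ell j}\}+3\operatorname{sign}(\mathsf k^3)\in[-3,5].$$
From state $\ell$, the process moves

- to $\oplus$ with probability $(13+Q)/100$,
- to $(j,d,m,z)$, where $(m,z)\sim\nu_{\ell jd}$, with probability $\zeta\,o_1o_2(1-o_3)$,
- to $\ominus$ otherwise.

**Policies.** Let $\theta\in\mathbb R^{LR}$ and $\vartheta=\theta/R^2$. In state $\ell$, the policy draws $j$ uniformly and then draws $d$ with probability
$$P_{\ell jd}=\tfrac14\big(1+\beta\cos(\vartheta_{\ell j}-d\pi/2)\big)\in[\tfrac18,\tfrac12].$$
It draws all key coordinates independently of each other and of $(j,d)$. Coordinate $j'$ of a key for block $\ell'$ equals $d'$ with probability proportional to $\exp(R\cos(\vartheta_{\ell'j'}-d'\pi/2))$. Keys for blocks $0$ and $L+1$ are uniform, as are actions in absorbing states.

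The log-probability of an action is a sum of univariate functions of at most $3R$ coordinates of $\vartheta$. Their first derivatives are bounded by $4R$ and their second derivatives by $3R^2$. So Assumption 4.2 holds in $\theta$ with $C_\pi=1$.

Let $p$ be the law of the absorbing state. Since $\gamma=1/2$,
$$J(\theta)=\log2+\tfrac12\log L+\tfrac12\mathcal H(p).$$

### G.3 Location of the Stationary Points

Write $\phi_{\ell j}=\vartheta_{\ell j}-d^\star_{\ell j}\pi/2$. Call block $\ell$ *settled* if $|\sin\phi_{\ell j}|\le0.4$ for all $j$.

**Lemma G.2.** If $\|\nabla J(\theta)\|^2\le\epsilon$, then every block is settled.

*Proof.* **1. Key probabilities.** Let $g_\ell^\pm$ be the probability that the policy's key for block $\ell$ has sign $\pm1$. Put $g_\ell=g_\ell^++g_\ell^-$, with $g_0=1$ and $g_{L+1}=0$.

Write $u=\cos\phi_{\ell j}$ and $w=\sqrt{1-u^2}$. Coordinate $j$ of the key equals $d^\star_{\ell j}$ with probability $a(u)$ and equals $d^\star_{\ell j}+2$ with probability $a(-u)$, where
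$$1/a(u)=1+e^{-2Ru}+2e^{-Ru}\cosh(Rw).$$
The right side is smooth in $u$, with derivative
$$-2Re^{-Ru}\big[e^{-Ru}+\cosh(Rw)+u\sinh(Rw)/w\big].$$
The bracket is positive for $u\ge0$. It is also positive for $u<0$, because $|u|\sinh(Rw)/w\le\max\{\sinh(Rw),\sinh(R|u|)\}$. Thus $a$ is increasing. Majority is a monotone function, so with $\partial=\partial/\partial\vartheta_{\ell j}$,
$$\partial g_\ell^\pm=\mp c^\pm\sin\phi_{\ell j}\qquad\text{for some }c^+,c^-\ge0.\tag{14}$$

In a settled block $|u|-w\ge1/2$. Each key coordinate then lies in $\{d^\star_{\ell j},d^\star_{\ell j}+2\}$ except with probability $2e^{-R/2}$. If all coordinates do, the key opens, since $R$ is odd. Hence
$$g_\ell\ge1-2Re^{-R/2}\qquad\text{for every settled block.}\tag{15}$$

**2. The gradient.** Put $\mu_\ell=g_{\ell-1}^2(1-g_\ell)$ and $\bar P_\ell=\frac1{4R}\sum_j(1+\beta\cos\phi_{\ell j})\le\frac12$. Writing $x=(m,z)$, we have
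$$p_\oplus=\frac{13}{100}+\frac1{100L}\sum_\ell\big[(g_\ell+g_{\ell+1})\bar P_\ell+3(g_\ell^+-g_\ell^-)\big],$$
$$p(j,d,x)=\frac\zeta{LR}\sum_\ell\mu_\ell P_{\ell jd}\,\nu_{\ell jd}(x).\tag{16}$$
Since $p_\oplus\le0.18$ and $p_\ominus\ge0.81$, the number $\varrho=\log(p_\ominus/p_\oplus)$ is at least $1$. Define
$$e_{\ell jd}=\sum_x\nu_{\ell jd}(x)\log\frac{p_\ominus}{p(j,d,x)},\qquad\bar e_\ell=\frac1R\sum_{j,d}P_{\ell jd}\,e_{\ell jd},$$
where the first sum runs over the support of $\nu_{\ell jd}$.

Every key has probability at least $(e^{-2R}/4)^R$, so $\mu_\ell\ge(e^{-2R}/4)^{3R}$. Keeping only the term $\ell$ in (16) gives
$$0\le e_{\ell jd}\le\log(MR)+\log\frac{8LR}{\zeta\mu_\ell}\le6R^2+\mathcal O(R)\le\Lambda.$$

The derivatives of the probabilities sum to zero, so
$$\partial\mathcal H(p)=\varrho\,\partial p_\oplus+\sum_{j',d,x}\log\frac{p_\ominus}{p(j',d,x)}\;\partial p(j',d,x).$$
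With the conventions $\bar P_0=\bar e_{L+1}=0$, this becomes
$$\begin{aligned}L\,\partial\mathcal H(p)={}&\frac{3\varrho}{100}\,\partial(g_\ell^+-g_\ell^-)+C_\ell\,\partial g_\ell\\&-\frac{\varrho\beta}{400R}(g_\ell+g_{\ell+1})\sin\phi_{\ell j}-\frac{\zeta\beta}{4R}\,\mu_\ell E_{\ell j},\end{aligned}$$
where
$$C_\ell=\frac\varrho{100}(\bar P_\ell+\bar P_{\ell-1})+\zeta\big(2g_\ell(1-g_{\ell+1})\bar e_{\ell+1}-g_{\ell-1}^2\bar e_\ell\big),\qquad E_{\ell j}=\sum_de_{\ell jd}\sin(\vartheta_{\ell j}-d\pi/2).$$
Here $|E_{\ell j}|\le2\Lambda$ and $|C_\ell|\le\varrho/100+2\zeta\Lambda\le3\varrho/100$. By (14), the first two terms together are a nonnegative multiple of $-\sin\phi_{\ell j}$. Thus the vector $Y=\frac{4LR}{\zeta\beta}\nabla_\vartheta\mathcal H(p)$ satisfies
$$Y_{\ell j}=-A_{\ell j}\sin\phi_{\ell j}-\mu_\ell E_{\ell j},\qquad A_{\ell j}\ge\frac{g_\ell+g_{\ell+1}}{100\zeta}.\tag{17}$$
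Moreover $\|\nabla_\theta J\|=\frac{\zeta\beta}{8LR^3}\|Y\|$. By the choice of $L$, the hypothesis of the lemma implies $\|Y\|\le\chi/10\le1$.

**3. One block dominates the hidden states.** Let $Y_\ell$ be block $\ell$ of $Y$. If block $\ell$ is unsettled, apply (17) at a coordinate with $|\sin\phi_{\ell j}|>0.4$. This gives
$$g_\ell+g_{\ell+1}\le250\zeta\big(\|Y_\ell\|+2\Lambda g_{\ell-1}\big)\le\frac\chi{200}\big(\|Y_\ell\|+g_{\ell-1}\big).\tag{18}$$
By (15), the next block, if there is one, is also unsettled.

Suppose that some block is unsettled, and let $t$ be the first. Then (18) holds for all $\ell\ge t$. Squaring and summing shows that $S=\sum_{\ell\ge t}g_\ell^2$ satisfies $S\le2(\chi/200)^2(2+S)$. So $S\le\chi^2/5000$. Together with (15), this gives
$$\mu_t\ge\tfrac12,\qquad\mu':=\sum_{\ell\ne t}\mu_\ell\le2LRe^{-R/2}+S\le\frac\chi{400}.$$

**4. That block has a large gradient.** Write the sum in (16) as $\mu_tP_{tjd}\nu_{tjd}(x)+r(x)$. The remainder $r$ is nonnegative with total mass at most $\mu'/2$, and $\mu_tP_{tjd}\ge1/16$. Hence
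$$0\le\sum_x\nu_{tjd}(x)\log\Big(1+\frac{r(x)}{\mu_tP_{tjd}\,\nu_{tjd}(x)}\Big)\le8\mu'.$$
Also $|\log(4P_{tjd})|\le2\beta$. By Lemma G.1(i), there is a number $h_1$, independent of $d$, such that
$$\big|e_{tjd}-h_1-\chi\mathbf 1\{d=d^\star_{tj}\}\big|\le2\beta+8\mu'\le0.04\chi.$$
The four sines in $E_{tj}$ sum to zero, so $|E_{tj}-\chi\sin\phi_{tj}|\le0.16\chi$.

Choose $j$ with $|\sin\phi_{tj}|>0.4$. The two terms of $Y_{tj}$ in (17) then have the same sign, and $|Y_{tj}|\ge\frac12\cdot0.24\chi>\chi/10$. This contradicts $\|Y\|\le\chi/10$. ∎

### G.4 Hardness of Finding the Last Key

Round each angle $\vartheta_{Lj}$ of the learner's output to the nearest multiple of $\pi/2$. This gives a key for block $L$, the *output key*. If the output is $\epsilon$-stationary, Lemma G.2 shows that every coordinate of this key lies in $\{d^\star_{Lj},d^\star_{Lj}+2\}$, so the key opens. It remains to show that this is unlikely.

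**Coupling.** For each $(\ell,j,d,m)$, prepare a tape of independent draws from $\nu_{\ell jd}(\cdot\,|\,m)$. Give each trajectory an independent initial state $\ell$, a uniform group $m\in[M]$, and a uniform variable that selects the type of transition. A transition to a hidden state reads $z$ from the next unused entry of the appropriate tape. Steps after absorption reveal nothing.

Divide the $L^2M$ trajectories into $L$ stages of $LM$ trajectories each. Count the output key as submitted in stage $L$. Using the same randomness, define a modified environment in which, during stage $t$, all keys for blocks $\ell\ge t$ are given sign zero.

Let $\mathcal E_\ell$ be the event that, in the modified interaction, some key for block $\ell$ submitted in stages $1,\dots,\ell$ truly opens. If no $\mathcal E_\ell$ occurs, the true and modified interactions coincide, and the output key does not open.

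**Probability of $\mathcal E_\ell$.** Through stage $\ell$, the modified environment opens no key for block $\ell$ or $\ell+1$. So the secret $d^\star_\ell$ affects the interaction only through the tapes of block $\ell$. Reading these tapes requires open keys for block $\ell-1$, so they are not read before stage $\ell$.

The number of trajectories in stage $\ell$ with initial state $\ell$ and a given group $m$ is binomial with mean one. It reaches $R$ with probability at most $1/R!$. Abort the interaction if it asks for the $R$-th entry of any tape of block $\ell$. By the end of stage $\ell$, this happens with probability at most $M/R!$.

By Lemma G.1(ii), the first $R-1$ entries of all tapes of block $\ell$ are jointly independent of $d^\star_\ell$. Hence the interaction, stopped at the abort or at the end of stage $\ell$, is independent of $d^\star_\ell$. It submits at most $2L^2M+1$ keys for block $\ell$. By Hoeffding's inequality, each opens with probability at most
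$$2\,\mathbb P\big(\mathrm{Bin}(R,\tfrac14)>R/2\big)\le2e^{-R/8}.$$

Since $L,M\le K$ and $R\ge100\log K$,
$$\sum_{\ell=1}^L\mathbb P(\mathcal E_\ell)\le\frac{LM}{R!}+2L(2L^2M+1)e^{-R/8}\le\frac1{10}.$$
This bounds the learner's success probability averaged over the finitely many choices of secrets and phases. On at least one of these MDPs, the success probability is therefore at most $1/10$. ∎
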